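# A Closed-Form Bayesian AUC for Linear Classifiers under Every Rotation-Invariant Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassan, Huttunen, Niemi and Tohka computed the posterior expected area under the ROC curve (AUC) of a linear classifier for Gaussian classes with a normal-inverse-Wishart prior. We remove the need for this conjugate prior. For bounded means and a well-conditioned covariance, one explicit formula gives the Bayesian AUC under every rotation-invariant prior, uniformly over all linear classifiers, up to an error that decays polynomially in the sample size. The dimension may be any bounded multiple of the sample size. Consequently, at every fixed parameter value, the formula consistently estimates the true AUC of every rotation-equivariant training rule, without retraining and without knowing the rule. No choice of hyperparameters in a centered conjugate prior has this property.

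## 1. INTRODUCTION

A linear classifier learned from $N$ labeled points in $\mathbb R^P$ comes with a second estimation problem: how well will it rank new observations? The usual measure is the AUC. When data are scarce, it has to be estimated from the points that were used for training. Resampling methods do this by training repeatedly, which is costly and presumes that the learning rule behaves similarly on subsamples.

Bayesian estimators avoid retraining. Dalton and Dougherty [1] introduced them for the classification error, and Dalton [2] treated the ROC curve. Hassan et al. [3] then obtained a closed-form Bayesian AUC, called CBAUC, for Gaussian classes with a common covariance. Their calculation depends on a normal-inverse-Wishart prior, and they observed that the estimate tends to be optimistic. When $P$ is comparable to $N$, the influence of the prior does not fade as $N$ grows.

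The consistent estimators known in this regime are tied to a family of learning rules. El Karoui and Kösters [4] and Zollanvari and Dougherty [5] treat linear discriminant analysis, and Lolas [6] analyzes discriminants with spectral shrinkage. In related models, Bellec [7] treats convex M-estimators through their derivatives, and Lu, Goodhill and Hu [8] estimate regression risk uniformly over Krylov estimators.

Rotation invariance has been used more systematically in covariance estimation. Ledoit and Péché [9] found the limiting optimal shrinkage of sample eigenvalues. Lin and Pan [10] proved convergence for individual eigenvectors under regularity conditions on the spectrum, and Yekutieli et al. [11] studied the associated Bayes rules. These results do not determine the AUC, because the weights of a classifier can depend on the sample means and on all sample eigenvectors at once.

In this paper, we derive one closed form, abbreviated RBAUC, that serves all rotation-invariant priors and all linear classifiers. We prove that the whole posterior distribution of the AUC concentrates at this value. The learning rule need not be convex, continuous or stable, and the population spectrum may have spikes and gaps. We know of no earlier AUC estimator with such a guarantee. The price is that our formula has a vanishing error term, whereas that of [3] is an identity for its own prior.

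## 2. ROTATION-INVARIANT BAYESIAN AUC

The training set $\mathcal T$ contains $n_c$ independent observations from $\mathcal N(\mu_c,\Sigma)$ for $c=1,2$, with $N=n_1+n_2\ge4$. For $\theta=(\mu_1,\mu_2,\Sigma)$, a linear classifier with weights $w\ne0$ has

$$\mathrm{AUC}(w\mid\theta)=\Phi\left(\frac{w^T(\mu_2-\mu_1)}{\sqrt{2w^T\Sigma w}}\right).\tag{1}$$

**Definition 1.** The *Bayesian AUC* under a prior $\pi$ is $\mathrm{BAUC}_\pi(w)=E[\mathrm{AUC}(w\mid\theta)\mid\mathcal T]$. The prior is *rotation-invariant* if $(O\mu_1,O\mu_2,O\Sigma O^T)$ has the law of $\theta$ for every orthogonal $O$.

For the normal-inverse-Wishart prior, [3, Proposition 1] is equivalent to

$$\mathrm{CBAUC}(w)=t_d\left(\frac{w^T(m_2^*-m_1^*)\sqrt d}{\sqrt{(2+1/\nu_1^*+1/\nu_2^*)\,w^TS^*w}}\right),\qquad d=\kappa^*-P+1.\tag{2}$$

Here $t_d$ is the Student distribution function, and stars mark the posterior hyperparameters of [3].

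We let the spectrum of $\Sigma$, and the position of the means relative to its eigenvectors, have an arbitrary distribution. Fix $B\ge1$, assume $P\le BN$ and $n_c\ge N/B$, and put

$$\mathcal P_B=\{\theta:\ |\mu_1|,|\mu_2|\le B,\ \ B^{-1}I\preceq\Sigma\preceq BI\}.$$

Let $\hat\mu_c$ be the sample means and $S$ the pooled sample covariance, with $n=N-2$ degrees of freedom. Write

$$M=[\hat\mu_1,\hat\mu_2],\quad e_c=\hat\mu_c-\mu_c,\quad \Theta=\Sigma^{-1},\quad \rho_c=n_c/n,\quad\gamma=P/n,\quad\langle A\rangle=n^{-1}\operatorname{tr}A.$$

For $z\notin[0,\infty)$, define the observable quantities

$$G(z)=(S-z)^{-1},\quad g(z)=\langle G(z)\rangle,\quad q(z)=\frac1{1-\gamma-zg(z)},\quad\omega(z)=zq(z).\tag{3}$$

The estimator has two smoothing parameters $0<\eta\le\tau\le1$. We use the following conventions.

- Constants $C$, including those in $O(\cdot)$, depend only on $B$. Exponents $k$ are absolute. Both may increase from line to line.
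- The symbols $\lesssim$ and $O_\tau(\cdot)$ allow a factor $C\tau^{-k}$.
- An event is *likely* if it fails with probability at most $C\eta^{-k}N^{-1/2}$ under the joint law of $(\theta,\mathcal T)$. An intersection of $O(\eta^{-k})$ likely events is likely. By Markov's inequality, a variable with $L^1$ norm $O(\eta^{-k}N^{-1/2})$ is likely to have modulus at most $\eta^{10}$.

In all lemmas, $\pi$ is rotation-invariant and supported on $\mathcal P_B$. We also assume there that $\tau$ is small in terms of $B$, that $\eta\le\tau^4$, and that $N\ge\eta^{-20}$.

The singular values of an $n\times P$ standard Gaussian matrix lie between $\sqrt n-\sqrt P-t$ and $\sqrt n+\sqrt P+t$, except with probability $2e^{-t^2/2}$ [12]. Together with Chebyshev's inequality for $|e_c|^2$, this gives a constant $L=L(B)\ge1$ for which it is likely that

$$\|S\|,\ |\hat\mu_1|,\ |\hat\mu_2|\le L,\qquad S\succeq B^{-1}(1-\sqrt\gamma-\eta)_+^2I.\tag{4}$$

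### 2.1. Posterior Identities

The posterior is not available explicitly, but it satisfies identities that do not depend on $\pi$. They come from integration by parts over rotations, the Schwinger–Dyson method of random matrix theory [13]. Define the antisymmetric matrix

$$R=S\Theta-\Theta S+\sum_c\rho_c\left(\hat\mu_ce_c^T\Theta-\Theta e_c\hat\mu_c^T\right).$$

**Lemma 1.** *Fix $\mathcal T$ satisfying (4). Let $a,v\in\mathbb C^P$ and $F\in\mathbb C^{P\times P}$ be arbitrary functions of $\mathcal T$ with norms at most one. Each of*

$$v^TFRa,\qquad \mu_c^TFRa-\langle F\rangle\mu_c^Ta,\qquad v^T\Sigma FRa-\langle F\rangle v^T\Sigma a+\langle F\Sigma\rangle v^Ta\tag{5}$$

*has posterior mean square at most $C/n$.*

*Proof.* By linearity we may take $a,v,F$ real. For antisymmetric $\Omega$, let $\partial_\Omega$ denote differentiation along the rotation $e^{u\Omega}$ of $\theta$, with the data fixed. Thus $\partial_\Omega\mu_c=\Omega\mu_c$ and $\partial_\Omega\Sigma=\Omega\Sigma-\Sigma\Omega$. Up to a constant, the log-likelihood is

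$$\ell=-\tfrac N2\log\det\Sigma-\tfrac n2\operatorname{tr}(\Theta S)-\tfrac12\sum_cn_ce_c^T\Theta e_c,$$

so $\partial_\Omega\ell=\frac n2\operatorname{tr}(\Omega R)$.

Let $\epsilon_j$ be the coordinate vectors, and let $\partial_j$ correspond to $\Omega=a\epsilon_j^T-\epsilon_ja^T$. For a smooth vector function $b(\theta)$, set

$$U=\sum_j(b_j\partial_j\ell+\partial_jb_j)=n\,b^TRa+\sum_j\partial_jb_j.$$

Invariance gives $\int\partial_j(b_jUe^\ell)\,d\pi=0$. Summing over $j$ yields

$$E[U^2\mid\mathcal T]=-E\Big[\sum_jb_j\partial_jU\ \Big|\ \mathcal T\Big].$$

Take $b=F^Tv$, $F^T\mu_c$ and $F^T\Sigma v$ in turn. The corresponding values of $\sum_j\partial_jb_j$ are

$$0,\qquad \mu_c^TF^Ta-(\operatorname{tr}F)\mu_c^Ta,\qquad v^T(\Sigma F^T-F^T\Sigma)a-(\operatorname{tr}F)v^T\Sigma a+\operatorname{tr}(F\Sigma)v^Ta.$$

Hence $U/n$ equals the respective expression in (5), up to $O(1/n)$.

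Moreover, $U/n$ is a sum of boundedly many products of bilinear forms and normalized traces in bounded vectors and matrices. The operator $\sum_jb_j\partial_j$ differentiates along the bounded generator $ab^T-ba^T$. Therefore $|\sum_jb_j\partial_jU|\le Cn$, and $E[(U/n)^2\mid\mathcal T]\le C/n$. ∎

The data were never differentiated in this proof. This is why the learning rule will need no regularity.

### 2.2. The Sample Covariance Matrix

The next lemma collects resolvent estimates of a standard type. We prove them by the leave-one-out method [14], and obtain the Hölder bound by adapting an argument of Biane [15].

**Lemma 2.** *The following statements are likely. For all $z,z'$ in $\mathcal D=\{|z|\le6L,\ \operatorname{dist}(z,[0,\infty))\ge\eta\}$,*

$$\langle\Sigma G(z)\rangle=q(z)-1+O(\eta^{10}),\tag{6}$$

$$e_c^TG(z)\hat\mu_{c'}=\mathbf 1_{c=c'}\,(q(z)-1)/\rho_c+O(\eta^{10}),\tag{7}$$

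$$\hat\mu_c^TG(z)\Sigma G(z')\hat\mu_{c'}=q(z)q(z')\,\hat\mu_c^TG(z)SG(z')\hat\mu_{c'}+O(\eta^{10}).\tag{8}$$

*On the rectangle $\tau/2\le\operatorname{Re}z\le3L$, $\eta\le\operatorname{Im}z\le1$, each $f\in\{\omega,q,g\}$ satisfies*

$$|f|\lesssim1,\qquad|f'(z)|\lesssim(\operatorname{Im}z)^{-2/3},\qquad|f(z)-f(z')|\lesssim|z-z'|^{1/3}.\tag{9}$$

*Proof.* Fix $\theta$. We may write $S=Z^TZ=\sum_{j\le n}x_jx_j^T$, where the $x_j\sim\mathcal N(0,\Sigma/n)$ are independent of each other and of $M$. Work first on the $\eta/2$-neighborhood of $\mathcal D$. Write $U\simeq V$ if $\|U-V\|_{L^p}\le C_p\eta^{-k}N^{-1/2}$ for every $p<\infty$.

Let $m(z)=n^{-1}\operatorname{tr}(ZZ^T-z)^{-1}$ and $\alpha=1/q=-zm$, so that $\omega=-1/m$. Both $\|G\|$ and $\|ZG\|$ are $O(1/\eta)$. Hence $\langle AG\rangle$ and $u^TG(z)AG(z')v$ are $O(\eta^{-3})$-Lipschitz functions of $Z$ for fixed bounded $A,u,v$. By Gaussian concentration, they are $\simeq$ their means. Since $SG=I+zG$, the same holds for $\alpha$ and for $u^TG(z)SG(z')v$.

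Let $G_j$ be the resolvent with $x_j$ omitted. Then

$$Gx_j=\alpha_jG_jx_j,\qquad G=G_j-\alpha_jG_jx_jx_j^TG_j,\qquad \alpha_j=\frac1{1+x_j^TG_jx_j}=-z\big[(ZZ^T-z)^{-1}\big]_{jj}.$$

The $\alpha_j$ are $O(1/\eta)$ and have average $\alpha$. Also $x_j^TG_jx_j\simeq\langle\Sigma G_j\rangle\simeq\langle\Sigma G\rangle$. Thus $\alpha_j(1+\langle\Sigma G\rangle)\simeq1$, and averaging gives

$$\alpha(1+\langle\Sigma G\rangle)\simeq1,\qquad\text{whence}\quad\alpha_j\simeq\alpha\simeq\alpha_0:=E\alpha.$$

Independence of $M$ and $S$ gives $e_c^TG\hat\mu_{c'}\simeq\mathbf 1_{c=c'}\langle\Sigma G\rangle/\rho_c$. With primes denoting evaluation at $z'$,

$$E\,u^TGSG'v=nE\big[\alpha_1\alpha_1'(u^TG_1x_1)(x_1^TG_1'v)\big]\simeq\alpha_0\alpha_0'E\,u^TG_1\Sigma G_1'v.$$

Consequently $u^TGSG'v\simeq\alpha\alpha'u^TG\Sigma G'v$. By conditioning, this also holds when $u,v$ are sample means.

In the same way, $E\langle ASG\rangle=E[\alpha_1x_1^TG_1Ax_1]\simeq\alpha_0E\langle A\Sigma G\rangle$, that is,

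$$\langle A\rangle\simeq E\langle A(\alpha_0\Sigma-z)G\rangle.$$

Suppose now that $\operatorname{Im}z\ge\eta/2$. The Stieltjes transform of a probability measure satisfies $\operatorname{Im}(-1/m)\ge\operatorname{Im}z$. Treating $|m|\le1/(2B)$ and $|m|>1/(2B)$ separately, we obtain $\|(I+m\Sigma)^{-1}\|\le C/\eta$. The same bound holds with $Em$ in place of $m$. We may therefore take $A=\Sigma(\alpha_0\Sigma-z)^{-1}$, replace $\alpha_0$ by $\alpha$, and multiply by $\alpha$. This gives

$$\langle\Sigma(\Sigma-\omega)^{-1}\rangle\simeq1-\alpha.$$

All these errors are holomorphic. The mean value property bounds their suprema, and those of their derivatives, on the smaller domain by $C\eta^{-k}$ times their absolute integrals over the neighborhood. On (4) we have $|m|\ge\eta/C$ and hence $|q|\le C\eta^{-2}$. Markov's inequality now gives (6)–(8). For $z\in\mathcal D$ with $\operatorname{Im}z\ge\eta$, it also gives

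$$z=\omega\big(1-\langle\Sigma(\Sigma-\omega)^{-1}\rangle\big)+r(z)=\omega+\langle\Sigma\rangle-\langle\Sigma^2(\Sigma-\omega)^{-1}\rangle+r(z),\tag{10}$$

where $r$ and its derivative have modulus at most $\eta^{10}$.

Put $y=\operatorname{Im}z$, $s=\operatorname{Im}\omega$ and $J=\langle\Sigma^2|\Sigma-\omega|^{-2}\rangle$. The imaginary part of (10) shows that $1-J\ge y/(2s)>0$. By Cauchy–Schwarz, the traces in (10) are then bounded. Hence $|z|/C\le|\omega|\le C$. By Cauchy–Schwarz again,

$$\operatorname{Re}\big(1-\langle\Sigma^2(\Sigma-\omega)^{-2}\rangle\big)=1-J+2s^2\langle\Sigma^2|\Sigma-\omega|^{-4}\rangle\ge1-J+s^2J^2/C.$$

If $J\le1/2$, this is at least $1/2$. Otherwise it is at least $y/(2s)+s^2/C\ge y^{2/3}/C$. Differentiating (10) therefore gives $|d\omega/dz|\le Cy^{-2/3}$.

For $|z-z'|\le1$, integrate this bound along a path that rises by $|z-z'|$, crosses and descends. This proves (9) for $\omega$. The cases $q=\omega/z$ and $g=(1-\gamma)/z-1/\omega$ follow. ∎

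We next show that $\Theta$ is nearly scalar on every narrow spectral window of $S$ away from zero. For single eigenvectors, statements of this type are known as eigenstate thermalization; see [10] and its references. We need an operator norm bound without spectral regularity, which we obtain by a change of variables. Let $\Pi_{l,t}$ be the spectral projector of $S$ on $[l-t,l+t]$, and put

$$\lambda(x)=\frac{1-\gamma}x-2\operatorname{Re}g(x+i\eta),\qquad \Theta_h=h\int_0^\infty e^{-hs}e^{-isS}\Theta e^{isS}\,ds.$$

**Lemma 3.** *It is likely that, for all $l\in[\tau,2L]$, $t\ge\eta$ and $h\in[\eta,1]$,*

$$\|\Pi_{l,t}(\Theta-\lambda(l))\Pi_{l,t}\|\lesssim t^{1/7},\tag{11}$$

*and that every $a$ in the spectral subspace of $S$ for $[\tau,L]$ satisfies*

$$|\Theta_ha-\lambda(S)a|\lesssim h^{1/15}|a|.\tag{12}$$

*Proof.* By (9) and a grid of mesh $\eta$, it suffices to prove (11) for fixed $\theta,l,t$. We may assume $\zeta=t^{1/7}\le1/2$, since the claim is trivial otherwise. Set

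$$y=\zeta^6,\quad u=\pm\zeta^3,\quad r=1+u,\quad z=l+iy,\quad z'=r^2l+iry,\quad A=(S-l)^2+y^2I.$$

Given $Z$, let $v$ be the direction of $A^{-1/2}\xi$, where $\xi$ is standard Gaussian. Its density relative to the uniform law on the sphere is the angular Gaussian density

$$f_z(v\mid Z)=|\det(S-z)|\,(v^TAv)^{-P/2}.$$

Let $T=I+uvv^T$, $Z'=ZT$, $S'=TST$ and $A'=(S'-r^2l)^2+r^2y^2I$. With $p$ denoting the density of $Z$, define

$$e^{\Lambda(Z,v)}=\frac{r^n\,p(Z')\,f_{z'}(v\mid Z')}{p(Z)\,f_z(v\mid Z)}.$$

For fixed $v$, the map $Z\mapsto Z'$ has Jacobian $r^n$. Hence $Ee^\Lambda=1$. It is therefore likely that $E[e^\Lambda\mid Z]\le N$ for both signs of $u$. Fix such a $Z$, with $\|S\|\le L$ and (9) in force.

Take any real unit vector $a$ in the range of $\Pi_{l,t}$, and let $V=\{v:|v-a|\le\zeta\}$. Put $s^2=\operatorname{tr}A^{-1}=n\operatorname{Im}g(z)/y\lesssim n/y$. The event $|A^{-1/2}\xi-(4s/\zeta)a|\le2s$ implies $v\in V$.

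Shifting a symmetric set by $b$ multiplies its standard Gaussian measure by at least $e^{-|b|^2/2}$. Since $\Pr(|A^{-1/2}\xi|\le2s)\ge3/4$ and $a^TAa\le2y^2$, we get

$$\Pr(V\mid Z)\ge\tfrac34\exp(-16s^2y^2/\zeta^2).$$

Thus some $v\in V$ has $\Lambda(Z,v)\le\log N+O_\tau(n\zeta^4)$.

We now bound $\Lambda$ from below on $V$, one factor at a time. First, $v^T\Theta Sv=l\,a^T\Theta a+O(\zeta)$, so

$$\log\frac{p(Z')}{p(Z)}=-\frac n2\operatorname{tr}\big(\Theta(S'-S)\big)=-nul\,a^T\Theta a+O(n\zeta^4).$$

Second, $(S'-r^2l)v=rT(S-l)v$, and therefore

$$v^TA'v=r^2\big[v^TAv+(r^2-1)(v^T(S-l)v)^2\big].$$

Here $|v^T(S-l)v|\le t+\zeta|(S-l)v|$ and $t=\zeta y$, so $(v^T(S-l)v)^2\le2\zeta^2v^TAv$. It follows that

$$-\frac P2\log\frac{v^TA'v}{v^TAv}=-P\log r+O(n\zeta^4).$$

Third, $S'-S$ has bounded norm and rank at most two, so $|\det(S-z')|\le(1+C/y)^2|\det(S'-z')|$. By (9),

$$\log\left|\frac{\det(S-z')}{\det(S-z)}\right|=-n\operatorname{Re}\int_z^{z'}g=-2nul\operatorname{Re}g(l+i\eta)+O_\tau(n\zeta^4).$$

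The terms $\log N$ and $\log(1+C/y)$ are $O(n\zeta^4)$, because $N\ge\eta^{-20}$. Comparing the two bounds on $\Lambda$ gives

$$ul\big(\lambda(l)-a^T\Theta a\big)\lesssim\zeta^4.$$

This holds for both signs of $u$ and for every $a$. Since $l\ge\tau$, (11) follows.

For (12), integration by parts gives

$$i\int_0^\infty e^{-hs}e^{-isS}(S\Theta-\Theta S)e^{isS}\,ds=\Theta-\Theta_h.\tag{13}$$

In particular, $\|S\Theta_h-\Theta_hS\|\le2Bh$. Take $t=h^{7/15}$, and cover $[\tau,L]$ by consecutive disjoint intervals of length $2t$ starting at $\tau$. Denote their centers by $x_j$ and their projectors by $\Pi_j$, and let $\Pi_j'=\Pi_{x_j,2t}$. The matrix $Y=(I-\Pi_j')\Theta_h\Pi_j$ satisfies

$$t\|Y\|\le\|(S-x_j)Y-Y(S-x_j)\|\le2Bh.$$

These $O(1/t)$ matrices contribute $O(h/t^2)$ in total.

By (9) and (11), each $\Pi_j'(\Theta_h-\lambda(S))\Pi_j$ has norm $\lesssim t^{1/7}$. So does their sum, because the windows have bounded overlap. Finally, $h/t^2=t^{1/7}=h^{1/15}$. ∎

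### 2.3. Closed-Form Solution

Work in an orthonormal eigenbasis of $S$, with eigenvalues $l_j$, and put $z_j=l_j+i\eta$. Define

$$K_{jj'}=\eta\,(MM^T)_{jj'}\operatorname{Im}\frac1{l_j-z_{j'}},\qquad \tilde K_{jj'}=\eta\,(MM^T)_{jj'}\operatorname{Im}\frac{q(z_{j'})}{l_j-z_{j'}},\qquad H=(K+\eta^2I)^{-1}.$$

These operators do not depend on the choice of eigenbasis. The inverse exists because

$$K=\frac\eta2\int_{\mathbb R}e^{-\eta|s|}e^{-isS}MM^Te^{isS}\,ds\succeq0.\tag{14}$$

With $\psi(x)=\min\{1,(2-x/\tau)_+\}$, let

$$D(x)=\psi(x)\frac{q(-\tau)}{g(-\tau)}+(1-\psi(x))\,x\,|q(x+i\eta)|^2.$$

This is a smoothed version of the shrinkage function of Ledoit and Péché [9]. Evaluating it through the empirical resolvent at $x+i\eta$ was suggested by Benaych-Georges; see [10].

**Definition 2.** Set

$$\tilde\delta=\hat\mu_2-\hat\mu_1-\eta H\operatorname{Im}q(S+i\eta)\left(\frac{\hat\mu_2}{\rho_2}-\frac{\hat\mu_1}{\rho_1}\right),\qquad \tilde\Sigma=D(S)+H\big(\tilde K^TS\tilde K-KD(S)K\big)H.$$

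The *rotation-invariant Bayesian AUC* is

$$\mathrm{RBAUC}(w)=\Phi\left(\frac{w^T\tilde\delta}{\sqrt{2w^T\tilde\Sigma w}}\right).$$

If $\tilde\Sigma$ is not positive definite, we set $\mathrm{RBAUC}(w)=1/2$.

The formula reflects the decomposition

$$w=w_1+w_0,\qquad w_1=KHw,\qquad w_0=\eta^2Hw.$$

Both parts have norm at most $|w|$. The part $w_1$ is a combination of resolvents applied to the sample means, so Lemma 2 describes it. The following lemma shows that the remainder $w_0$ carries almost no signal, and that $\Sigma$ acts on it like $D(S)$.

**Lemma 4.** *Let $w,v\in\mathbb R^P$ be measurable functions of $\mathcal T$ with $|w|=1$ and $|v|\le2$. It is likely that*

$$|\hat\mu_c^Tw_0|+|\mu_c^Tw_0|+|v^T(\Sigma-D(S))w_0|\le C\big(\sqrt\tau+\tau^{-k}\eta^{1/k}\big),\qquad c=1,2.$$

*Proof.* We work on (4) and on the events of Lemmas 2 and 3. For $\chi:[0,2L]\to\mathbb C$, let $\|\chi\|$ be its supremum norm plus its Lipschitz constant.

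*Step 1: orthogonality to the sample means.* The spectral theorem gives $w_0^TKw_0\le\eta^2/4$. Hence, by (14),

$$\int_{|s|\le1/\eta}|M^Te^{isS}w_0|^2\,ds\le C\eta.$$

Extend $\chi$ to a compactly supported Lipschitz function. Then $\chi(x)=\int\hat\chi(s)e^{isx}ds$ with $\int(1+s^2)|\hat\chi|^2\le C\|\chi\|^2$. Applying Cauchy–Schwarz separately on $|s|\le1/\eta$ and $|s|>1/\eta$ gives

$$|M^T\chi(S)w_0|\le C\sqrt\eta\,\|\chi\|.\tag{15}$$

The case $\chi=1$ bounds $\hat\mu_c^Tw_0$.

*Step 2: orthogonality to the noise.* Let $\varepsilon=\eta^{1/280}$. We claim that it is likely that

$$|e_c^T\Theta\chi(S)w_0|\lesssim\varepsilon\|\chi\|\quad\text{for all }\chi\text{ vanishing on }[0,\tau].\tag{16}$$

Put $t=\eta^{1/20}$. For the points $x_j=\tau+jt\le L+t$ with $j\ge1$, define

$$\varphi_j(x)=(1-|x-x_j|/t)_+,\quad a_j=\varphi_j(S)w_0,\quad\Pi_j=\Pi_{x_j,t},\quad p_j=\langle\Pi_j\rangle.$$

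Let $\beta_j\in\mathbb R^2$ have entries $\rho_ce_c^T\Theta a_j$. These vectors are bounded.

Given $\theta$ and $S$, the entries of $M^T\Pi_jM$ and the numbers $|\Pi_j\Theta e_c|^2$ have variance $O(1/N)$. Their means are $\mu_c^T\Pi_j\mu_{c'}+\mathbf 1_{c=c'}\langle\Sigma\Pi_j\rangle/\rho_c$ and $\langle\Theta\Pi_j\rangle/\rho_c$, respectively. It is therefore likely that, for all $j$,

$$p_j|\beta_j|^2\le C\big(|\Pi_jM\beta_j|^2+\eta^{10}\big),\qquad|\beta_j|^2\le C(p_j+\eta^{10})|a_j|^2.\tag{17}$$

By the first expression in (5), it is also likely that $M^T\Pi_jRa_j=O(\eta^{10})$ for all $j$. By (15),

$$\Pi_jRa_j=\Pi_j(S\Theta-\Theta S)a_j+\Pi_jM\beta_j+O(\sqrt\eta/t).$$

In the commutator we may replace $S$ by $S-x_j$ and $\Theta$ by $\Theta-\lambda(x_j)$. By (11), the first term then has norm $\lesssim t^{8/7}|a_j|$. Taking the inner product with $\Pi_jM\beta_j$ yields

$$|\Pi_jM\beta_j|^2\lesssim t^{16/7}|a_j|^2+\sqrt\eta/t.$$

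Combining this with both inequalities in (17) gives $|\beta_j|^4\lesssim t^{16/7}|a_j|^4+\sqrt\eta/t$. There are $O(1/t)$ indices, and $\sum_j|a_j|^2\le1$. Hence

$$\sum_j|\beta_j|\lesssim t^{1/14}+\eta^{1/8}t^{-5/4}\lesssim\varepsilon.$$

Since $\chi=\sum_j\chi(x_j)\varphi_j+O(t\|\chi\|)$ on $[0,L]$, the claim (16) follows.

*Step 3: eigenvalues away from zero.* Let $h=\varepsilon^{1/3}$. In this step, $\approx$ denotes equality up to $O_\tau(h^{1/15})$. Write $g_h(x)=g(x+ih)$, and similarly $q_h$ and $\omega_h$. Set

$$\chi=(1-\psi)\overline{\omega_h},\qquad a=\chi(S)w_0,\qquad\lambda_h(x)=\frac1{\overline{\omega_h(x)}}-g_h(x)=\frac{1-\gamma}{x-ih}-2\operatorname{Re}g_h(x).$$

By (9), we have $\|\chi\|,\|\lambda_h\chi\|\lesssim1/h$, and $\lambda_h\approx\lambda$ on $[\tau,L]$. Consider

$$b=i\int_0^\infty e^{-hs}e^{-isS}Re^{isS}a\,ds.$$

Apply (15) and (16) to the function $e^{isx}\chi(x)$. They show that the terms of $R$ involving the means contribute to $b$ a vector of norm

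$$\lesssim\varepsilon\int_0^\infty e^{-hs}(h^{-1}+s)\,ds=2h.$$

By (12) and (13), we conclude that $b\approx(\Theta-\lambda_h(S))a$ in norm.

Next, apply Lemma 1 with $F=e^{-isS}$ and the vector $e^{isS}a$, after normalization, and integrate against $ie^{-hs}ds$. By Minkowski's inequality, the integrated errors are likely to be $O(\eta^{10})$. Since $i\int_0^\infty e^{-hs}e^{-is(S-x)}ds=G(x+ih)$, we obtain from (6) that

$$\hat\mu_c^Tb\approx0,\qquad\mu_c^Tb\approx\mu_c^Tg_h(S)a,\qquad v^T\Sigma b\approx v^T\Sigma g_h(S)a-v^T(q_h(S)-I)a.$$

Substitute the approximation for $b$, and note that $(\lambda_h+g_h)\chi=1-\psi$. The third relation becomes

$$v^T\Sigma(I-\psi(S))w_0\approx v^Tq_h(S)a\approx v^T(I-\psi(S))\,S\,|q(S+i\eta)|^2w_0,\tag{18}$$

where the last step uses (9). The first two relations give

$$\mu_c^T(I-\psi(S))w_0\approx\mu_c^T\Theta a\approx\hat\mu_c^T\lambda_h(S)a-e_c^T\Theta a\approx0,\tag{19}$$

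where the last step uses (15) and (16).

*Step 4: eigenvalues near zero.* Now let $a=\psi(S)w_0$, $g_0=g(-\tau)>0$ and $q_0=q(-\tau)>0$. If $a=0$, there is nothing to add. Otherwise $S$ has an eigenvalue below $2\tau$, and (4) forces $1-\gamma\le C\sqrt\tau$. By (6),

$$1=q_0(1-\gamma+\tau g_0)\le C(1+g_0)(\sqrt\tau+\tau g_0).$$

For small $\tau$, this implies $1/g_0\le C\sqrt\tau$.

Let $Q$ project onto the orthogonal complement of the two vectors $G(-\tau)\hat\mu_c$, and take $F=\tau QG(-\tau)$. Then $\|F\|\le1$, $FM=0$ and $\|FS\|\le\tau$. Also $|Sa|\le2\tau$, and $|M^Ta|\le C\sqrt\eta/\tau\le C\tau$ by (15). Thus $|FRa|\le C\tau$.

Since $I-Q$ has rank at most two, $\langle F\rangle=\tau g_0+O(\tau)$ and, by (6), $\langle F\Sigma\rangle=\tau q_0+O(\tau)$. Divide the last two expressions in (5) by $\tau g_0$. It is then likely that

$$\mu_c^Ta=O(\sqrt\tau),\qquad v^T\Sigma a=\frac{q_0}{g_0}\,v^Ta+O(\sqrt\tau).$$

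Adding these relations to (19) and (18) proves the lemma. ∎

We can now state the main result.

**Proposition 1.** *There is an absolute constant $k$, and for each $B\ge1$ a constant $C$, with the following property. Suppose that $P\le BN$, $n_1,n_2\ge N/B$ and $0<\eta\le\tau\le1$, and put*

$$\Delta=C\big(\sqrt\tau+\tau^{-k}\eta^{1/k}+\eta^{-k}N^{-1/2}\big).$$

*Then every rotation-invariant prior $\pi$ satisfies*

$$E\sup_{w\ne0}E\Big[\,|\mathrm{RBAUC}(w)-\mathrm{AUC}(w\mid\theta)|\ \Big|\ \mathcal T\Big]\le\Delta+\pi(\theta\notin\mathcal P_B).\tag{20}$$

*In particular, the same bound holds for $E\sup_{w\ne0}|\mathrm{RBAUC}(w)-\mathrm{BAUC}_\pi(w)|$.*

The choice $\eta=N^{-1/(4k)}$, $\tau=\eta^{1/(2k^2)}$ gives $\Delta=O(N^{-1/(16k^3)})$. The choice $\tau=1/\log N$, $\eta=e^{-\sqrt{\log N}}$ involves no constants and also gives $\Delta\to0$.

*Proof.* We may assume that $\Delta<1$. With $C$ and $k$ large, this implies the conditions on $\tau,\eta,N$ used in the lemmas. Suppose first that $\pi$ is supported on $\mathcal P_B$, and let $w=w(\mathcal T)$ be any measurable unit vector.

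Put $b_{cj}=\eta\,(\hat\mu_c)_j(Hw)_j$. On (4) we have $\sum_{c,j}|b_{cj}|\le C/\eta$. By definition,

$$w_1=\sum_{c,j}b_{cj}\operatorname{Im}[G(z_j)]\hat\mu_c,\qquad \tilde KHw=\sum_{c,j}b_{cj}\operatorname{Im}[q(z_j)G(z_j)]\hat\mu_c.$$

Relations (7) and (8) hold uniformly on $\mathcal D$, so they apply at the random points $z_j$ and $\bar z_j$. They give

$$e_c^Tw_1=\frac\eta{\rho_c}\,w^TH\operatorname{Im}q(S+i\eta)\hat\mu_c+O(\eta^9),\qquad w_1^T\Sigma w_1=w^TH\tilde K^TS\tilde KHw+O(\eta^8).$$

We also have the exact identities

$$w^T\mu_c=w^T\hat\mu_c-e_c^Tw_1-\hat\mu_c^Tw_0+\mu_c^Tw_0,\qquad w^T\Sigma w=w_1^T\Sigma w_1+(w+w_1)^T\Sigma w_0.$$

Apply Lemma 4 with $v=w+w_1$, and note that $v^TD(S)w_0=w^TD(S)w-w_1^TD(S)w_1$. It is then likely that

$$|w^T(\tilde\delta-\mu_2+\mu_1)|+|w^T(\tilde\Sigma-\Sigma)w|\le C\big(\sqrt\tau+\tau^{-k}\eta^{1/k}\big).\tag{21}$$

We may apply (21) also to a unit eigenvector for the smallest eigenvalue of $\tilde\Sigma$. If the constant in $\Delta$ is large enough, this shows that $\tilde\Sigma\succeq I/(2B)$ is likely. The function $(x,s)\mapsto\Phi(x/\sqrt{2s})$ is Lipschitz for $s\ge1/(2B)$. Hence

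$$E\,|\mathrm{RBAUC}(w)-\mathrm{AUC}(w\mid\theta)|\le\Delta.$$

For a general invariant prior, condition on the invariant event $\theta\in\mathcal P_B$. Its complement adds at most $\pi(\theta\notin\mathcal P_B)$.

The conditional expectation in (20) is continuous in $w$ on the unit sphere. We can therefore choose $w(\mathcal T)$ measurably, from a countable dense set, so that it comes arbitrarily close to the supremum. This proves (20). The last assertion follows from Jensen's inequality. ∎

## 3. ESTIMATOR ACCURACY

We now evaluate the estimators analytically at fixed parameter values, without a prior. As in [3], the target is the true AUC of the classifier that was actually trained.

### 3.1. Equivariant Training Rules

A rule is *equivariant* if rotating all training points by $O$ changes its weights from $w$ to $Ow$. It may also use an independent random seed. Examples include regularized linear discriminants, linear support vector machines, and the $L_2$-regularized logistic regression used in [3]. Equivariance is preserved by principal component preprocessing, and by tuning through cross-validation or through RBAUC itself.

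**Corollary 1.** *Under the conditions of Proposition 1, every $\theta\in\mathcal P_B$ and every equivariant rule with nonzero weights satisfy*

$$E_\theta\,|\mathrm{RBAUC}(w)-\mathrm{AUC}(w\mid\theta)|\le\Delta.$$

*Proof.* We use the classical device of averaging over an orbit. Rotating the data changes $(\tilde\delta,\tilde\Sigma)$ to $(O\tilde\delta,O\tilde\Sigma O^T)$. The expected error is therefore the same for all rotations of $\theta$. Apply (20) with $\pi$ equal to the law of a Haar-distributed rotation of $\theta$. ∎

### 3.2. Comparison with the Conjugate Formula

For the rest of this section, let $n_1=n_2$ and $P/N\to\gamma_0\in(0,\infty)$. Limits are in probability. The conjugate prior is centered at zero, as in the experiments of [3], so that $m_c^*$ is a multiple of $\hat\mu_c$.

***Default hyperparameters.*** Take $\mu_1=\mu_2=0$ and $\Sigma=I$, and let $w$ be the unit vector along $\hat\mu_2-\hat\mu_1$. The true AUC is $1/2$. With the hyperparameters of [3], we have

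$$d=N+3,\qquad w^TS^*w/N\to1,\qquad w^T(m_2^*-m_1^*)\to2\sqrt{\gamma_0}.$$

By (2), $\mathrm{CBAUC}(w)\to\Phi(\sqrt{2\gamma_0})$. For $P=N$, it thus reports about $0.92$ on pure noise. By Corollary 1, $\mathrm{RBAUC}(w)\to1/2$.

***Arbitrary hyperparameters.*** Take $\mu_1=0$, a unit vector $\mu_2$, and $\Sigma=I+\mu_2\mu_2^T$. Let $w$ be the component of $S\hat\mu_2$ orthogonal to both sample means. This rule is equivariant. The numerator in (2) vanishes, so $\mathrm{CBAUC}(w)=1/2$ for all remaining hyperparameters, even if they are fitted to the data.

Put $u=2\gamma_0$. Then $|\hat\mu_1|^2\to u$, while the inner products of $\hat\mu_1$ with $\mu_2$, $\hat\mu_2$ and $S\hat\mu_2$ tend to zero. Moreover,

$$\mu_2^T\hat\mu_2\to1,\quad|\hat\mu_2|^2\to1+u,\quad\mu_2^TS\hat\mu_2\to2,\quad\hat\mu_2^TS\hat\mu_2\to2+u.$$

Hence $w^T\mu_2\to2-(2+u)/(1+u)=u/(1+u)>0$, and $|w|$ is bounded on (4). The true AUC therefore stays bounded away from $1/2$. No tuning of the centered conjugate prior achieves Corollary 1.

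### 3.3. Necessity of the Symmetry

Equivariance cannot simply be dropped from Corollary 1, whichever function $\Psi(\mathcal T,w)$ is used as the estimator.

To see this, let $\Sigma=I$, $\mu_1=0$ and $\mu_2\sim\mathcal N(0,I/P)$. Draw $\mu_2'$ independently from the posterior. Then $(\mu_2,\mathcal T)$ and $(\mu_2',\mathcal T)$ have the same law, both means have norm tending to one, and

$$|\mu_2-\mu_2'|^2\to\frac{4\gamma_0}{1+2\gamma_0}>0.$$

The weights $w=\mu_2-\mu_2'$ thus have AUC values under the two means that differ by at least a positive constant. The expected distance from $\Psi(\mathcal T,w)$ to one of these values is then bounded below.

Conditioning on a suitable value of that mean gives a fixed $\theta\in\mathcal P_2$. Under this conditioning, $w$ is a randomized function of $\mathcal T$, and the expected error of $\Psi$ for this rule stays bounded away from zero.

## 4. Conclusions

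For well-conditioned Gaussian classes, a closed-form Bayesian AUC does not require a conjugate prior. All rotation-invariant priors lead asymptotically to the same observable value, uniformly over linear classifiers. This value is consistent for every equivariant training rule when $P$ is below, equal to, or a multiple of $N$. In that regime the conjugate formula can have an error of constant size.

The exponent in our error bound is very small and has not been optimized, and we have not studied numerical accuracy at small sample sizes. The result keeps the common covariance assumption of [3] and adds the bounds defining $\mathcal P_B$. For conjugate priors with substantial mass outside that set, including the default prior of [3] in high dimension, (20) is uninformative and the exact posterior mean is still given by (2). Sharp rates and unequal class covariances remain open.
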